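\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NTK}{\mathrm{NTK}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\tilo}{\widetilde{\mathcal{O}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\snorm}[1]{\left\|#1\right\|_{(s)}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}
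\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\avg}{avg}

\title{Near-Optimal Random Features for the Neural Tangent Kernel\\ at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random features make the Neural Tangent Kernel (NTK) of a ReLU network usable on large datasets. The known constructions, however, cost a polynomial in the depth. To approximate the kernel matrix of $n$ points spectrally at ridge parameter $\lambda$, they also cost a polynomial in $n/\lambda$. We reduce both costs to polylogarithmic factors. For any depth, we give a data-oblivious feature map that is a $(1\pm\eps)$ spectral approximation, has dimension $\tilo(s_\lambda/\eps^2)$, and can be applied to a point $x$ in time $\tilo((\nnz(x)+s_\lambda)/\eps^2)$. Here $s_\lambda$ is the statistical dimension. For constant $\eps$, both bounds are optimal up to logarithmic factors. The map sketches exponentially many Fourier features whose frequencies form a sumset. The analysis rests on a Gaussian cubature theorem for matrix-valued functions and on an integral representation of the NTK that is uniform in the depth. The same bounds hold for the Gaussian kernel in any dimension, with polylogarithmic instead of polynomial dependence on the radius of the data.
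\end{abstract}

\section{Introduction}\label{sec:intro}

In the infinite-width limit, training a neural network by gradient descent amounts to regression with its Neural Tangent Kernel (NTK) \citep{jacot,arora}. For fully-connected ReLU networks this kernel has a closed form, but its matrix on $n$ points is too large to form when $n$ is large. Random features \citep{rahimi} replace the kernel by an inner product of short vectors. They are \emph{oblivious}: the map is drawn before the data are seen and is applied to each point separately.

\citet{han2021} built such features for the NTK by alternating arc-cosine features with tensor sketches, and proved two guarantees. First, with $L$ hidden layers, about $L^6/\eps^4$ features estimate one kernel value to within $\bigo(\eps L)$. Second, for $L=1$ the whole kernel matrix is approximated spectrally at ridge parameter $\lambda$, with a number of features polynomial in $n/\lambda$. They left the spectral guarantee for deeper networks open. Later work, discussed below, improved these bounds, but the running times remained polynomial in $L$ and in $n/\lambda$. The natural target is the statistical dimension $s_\lambda$, which never exceeds $n$ and can be far smaller than $n/\lambda$.

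In this paper we reach that target at every depth. Our main result, Theorem~\ref{thm:main}, gives an oblivious $(1\pm\eps)$ spectral approximation with
\[
\text{dimension }\ \tilo(s_\lambda/\eps^2)\qquad\text{and}\qquad\text{time per point }\ \tilo\big((\nnz(x)+s_\lambda)/\eps^2\big).
\]
The depth and the ratio $n/\lambda$ appear only inside logarithms.

The construction does not follow the layers of the network. We first show that the NTK is, to high accuracy, a short positive combination of products of even and odd parts of Gaussian kernels. Some of these Gaussians are extremely narrow, so neither Taylor expansion nor ordinary Fourier features can approximate them at the cost we want. We therefore use as frequencies \emph{all} sums $w_1+\dots+w_q$, where each $w_j$ ranges over its own list of $\tilo(s_\lambda/\eps^2)$ vectors and $q$ is polylogarithmic. The resulting feature vector is very long, but it is a tensor product and can be sketched quickly. The key fact is that, although a frequency may have leverage as large as $n/\lambda$, the average leverage of the frequencies that share one summand stays $\bigo(s_\lambda)$.

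The results are theoretical. The hidden powers of the logarithm are large, and we report no experiments.

\medskip
{\bf Related works.}
The closest results on the NTK are those of \citet{zandieh}. Their {\sc NTKSketch} estimates one kernel value in time $\tilo(L^{11}\eps^{-6.7}+L^3\eps^{-2}\nnz(x))$. Their spectral guarantee is for $L=1$ and computes at least $n/(\lambda\eps^2)$ intermediate features. \citet{han2022} give subspace embeddings for deep networks whose dual kernels have rapidly convergent Taylor series. The Taylor coefficients of the ReLU NTK decay only like $k^{-3/2}$ \citep{chenxu}, so truncating to accuracy $\lambda/n$ requires degree polynomial in $n/\lambda$. Data-dependent methods include the sampling algorithm of \citet{wz}, whose cost is polynomial in the truncation degree, and recursive Nystr\"om sampling \citep{musco}, which attains dimension $\tilo(s_\lambda)$ but evaluates the kernel about $s_\lambda$ times per point.

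Whether oblivious methods can match data-dependent ones has also been asked for the Gaussian kernel \citep{avron2017,ahle,erdelyi}. The sketch of \citet{ahle} depends polynomially on the radius of the data. \citet{erdelyi} remove this dependence for one-dimensional data, in time $\tilo(s_\lambda^{3.5}/\eps^4)$ per point. \citet{mahabadi} recently obtained time $\tilo(d+\eps^{-2})$ for estimating one value of a radial kernel. For that task and dense inputs, their bound is better than ours.

Several of our tools are borrowed. Recursive tensor sketching is from \citet{ahle}. Assembling a Gaussian vector from many small moment-matching pieces with geometric weights, and replacing them one by one, is the method of \citet{kane} for fooling polynomial threshold functions. Fast multiplication by matrices of lattice points is from \citet{dick}, and quasi-Monte Carlo frequencies were used for kernel features by \citet{avron2016}. \citet{chenxu} continued the NTK analytically past the unit disc for each fixed depth. We need a continuation that is uniform in the depth, together with a sign condition on its jumps.

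\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
Let $[n]=\{1,\dots,n\}$. The symbols $\otimes$, $\odot$ and $\preceq$ stand for the tensor product, the entrywise product and the positive semidefinite (PSD) order. We write $\norm{\cdot}$ for the Euclidean and operator norms, $\avg$ for a uniform average, and $\nnz(x)$ for the number of nonzero entries of $x$. The letter $g$ denotes a standard Gaussian vector, and $C$ an absolute constant that may change between occurrences. Throughout, $\eps,\delta\in(0,1/2]$, $N\ge1$, and $s$ is a positive integer. The notation $\tilo$ hides a fixed power of $\log(ndsLN/(\eps\delta))$.

Running times count arithmetic operations and evaluations of elementary functions. The quadrature rule of Section~\ref{sec:features} and the coefficients in Lemma~\ref{lem:trig} are polylogarithmically many numbers that do not depend on the data. We regard them as precomputed.

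\subsection{NTK of Deep ReLU Networks}

The arc-cosine functions of \citet{cho} are
\[
\kappa_0(t)=1-\frac{\arccos t}{\pi},\qquad \kappa_1(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}.
\]
Both are analytic in the complex plane slit along $(-\infty,-1]$ and $[1,\infty)$. Their Taylor coefficients at $0$ are nonnegative and sum to $1$. Starting from $\Sigma_0(t)=\Theta_0(t)=t$, define
\begin{equation}\label{eq:rec}
\Sigma_{\ell+1}=\kappa_1(\Sigma_\ell),\qquad \Theta_{\ell+1}=\kappa_0(\Sigma_\ell)\,\Theta_\ell+\Sigma_{\ell+1},
\qquad\text{so that}\qquad
\Theta_L=\sum_{\ell=0}^L\Sigma_\ell\prod_{j=\ell}^{L-1}\kappa_0(\Sigma_j).
\end{equation}
The NTK of the fully-connected ReLU network with $L$ hidden layers is \citep{arora,zandieh}
\[
K^{(L)}_{\NTK}(x,y)=\norm{x}\norm{y}\,\Theta_L\!\left(\frac{\inner{x,y}}{\norm{x}\norm{y}}\right),
\]
and it is zero when $x$ or $y$ is zero. Note that $\Theta_L(1)=L+1$.

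\subsection{Oblivious Features and Spectral Approximation}

Let $K$ be the kernel matrix of $x_1,\dots,x_n$, and let $\Phi\in\R^{n\times m}$ have their feature vectors as rows. The features are an \emph{$(\eps,\lambda)$-spectral approximation} if
\begin{equation}\label{eq:spectral}
(1-\eps)(K+\lambda I)\preceq\Phi\Phi^\top+\lambda I\preceq(1+\eps)(K+\lambda I).
\end{equation}
This property yields risk bounds and preconditioners for kernel ridge regression \citep{avron2017}. The statistical dimension is $s_\lambda(K)=\tr\big(K(K+\lambda I)^{-1}\big)$.

We will chain many approximations, and must control the trace along with the operator norm. For a symmetric matrix $A$, put
\[
A^+=\diag(A,\ \tr A/s),\qquad \snorm{A}=\norm{A^+}=\max\{\norm{A},\ |\tr A|/s\}.
\]
With $M=(K+\lambda I)^{-1/2}$, the condition $s_\lambda(K)\le s$ gives $\snorm{MKM}\le1$, and the bound $\snorm{M(\Phi\Phi^\top-K)M}\le\eps$ implies \eqref{eq:spectral}.

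\subsection{{\sc TensorSRHT} Transform}

Let $D$ be a power of two, and let $H_1,\dots,H_D\in\{\pm1\}^D$ be the rows of the Hadamard matrix. Draw independent uniform $\sigma,\sigma'\in\{\pm1\}^D$. The {\sc TensorSRHT} of \citet{ahle} is the matrix $S\in\R^{D\times D^2}$ whose rows are $D^{-1/2}(\sigma\odot H_i)\otimes(\sigma'\odot H_j)$, for $D$ independent uniform pairs $(i,j)$. For real or complex $y$ and $z$, the vector $S(y\otimes z)$ can be computed in time $\bigo(D\log D)$. We use the following variant of their analysis, proved in Appendix~\ref{app:srht}.

\begin{lemma}\label{lem:srht}
Let $V$ be a real matrix with $n$ rows and a multiple of $D^2$ columns, such that $\snorm{VV^\top}\le1$. If $D\ge Cs\eps^{-2}\log^3(nD/\delta)$, then with probability at least $1-\delta$,
\[
\snorm{V(S^\top S\otimes I)V^\top-VV^\top}\le\eps .
\]
\end{lemma}

\section{NTK Random Features via Sketched Sums of Frequencies}\label{sec:features}

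We first replace the NTK by a kernel that has bounded Fourier features.

\begin{defn}
A \emph{trigonometric kernel of order $J$} is a kernel on $\R^d$ of the form
\begin{equation}\label{eq:trig}
k(x,y)=\sum_{c=1}^Jw_c\prod_{l=1}^J\E\big[\phi_{cl}(\alpha_{cl}\inner{g,x})\,\phi_{cl}(\alpha_{cl}\inner{g,y})\big],
\end{equation}
where $\phi_{cl}\in\{\cos,\sin\}$ and $w_c,\alpha_{cl}\in[0,e^J]$.
\end{defn}

Shorter sums and products are included, by using zero weights and factors $\cos(0)$.

\begin{lemma}\label{lem:trig}
For every $L\ge1$ and $\eta\in(0,1/2]$, there is a trigonometric kernel $k$ of order $\bigo(\log^2(L/\eta))$, with coefficients depending only on $L$ and $\eta$, such that $|k(x,y)-\Theta_L(\inner{x,y})|\le\eta$ for all unit vectors $x,y$.
\end{lemma}

Appendix~\ref{app:trig} proves the lemma and expresses the weights through Taylor coefficients and one-dimensional integrals. It is essential that the weights are nonnegative, because each term of \eqref{eq:trig} is then dominated by the whole kernel.

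Next we choose the frequencies. Given integers $r$, $s$ and $1/\eps$, set
\begin{equation}\label{eq:params}
b=\eps^{-2},\qquad q=2r^7,\qquad \rho=\eps r^{-3},\qquad p\ \text{ a prime in }\ [\,r^{11}s\eps^{-2},\ 2r^{11}s\eps^{-2}\,].
\end{equation}
The parameter $r$ will be polylogarithmic. Let $v_1,\dots,v_r$ and $\omega_1,\dots,\omega_r$ be the nodes and weights of the $r$-point Gauss--Hermite rule for $\mathcal N(0,1)$. The weights are positive, the rule is exact in degrees below $2r$, and $|v_i|\le2\sqrt r$. Let $\Psi:[0,1)\to\R$ take the value $v_i$ on a half-open interval of length $\omega_i$. For each $\tau\in[qb]$ and $a\in[d]$, draw $z_{\tau a}\in\Z_p$ and $u_{\tau a}\in[0,1)$ independently and uniformly. For $k\in[p-1]$ and $j\in[q]$, define
\begin{equation}\label{eq:W}
U_{\tau a}(k)=\Psi\!\left(\frac{(kz_{\tau a}\bmod p)+u_{\tau a}}{p}\right),\qquad
[W_j]_{k,a}=\sum_{\tau=(j-1)b+1}^{jb}\rho\,(1-\rho^2)^{(\tau-1)/2}\,U_{\tau a}(k).
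\end{equation}
We call $W_1,\dots,W_q\in\R^{(p-1)\times d}$ a \emph{frequency system} with parameters $(r,s,\eps)$. Its frequencies are the sums of one row from each matrix:
\[
\xi_{\mathbf k}=\sum_{j=1}^qW_j^\top e_{k_j},\qquad \mathbf k=(k_1,\dots,k_q)\in[p-1]^q .
\]
They never have to be listed, since
\begin{equation}\label{eq:tensor}
\big(e^{\ii\inner{\xi_{\mathbf k},x}}\big)_{\mathbf k}=\exp(\ii W_1x)\otimes\dots\otimes\exp(\ii W_qx),
\end{equation}
with the exponential taken entrywise. Each factor is cheap to compute, as Appendix~\ref{app:fast} shows.

\begin{lemma}\label{lem:fast}
For every $x\in\R^d$, the vector $W_jx$ can be computed in time $\bigo(b\nnz(x)+rp\log p)$.
\end{lemma}

Algorithm~\ref{alg:features} feeds these factors into a chain of tensor sketches. Its random objects are mutually independent, are drawn once, and are shared by all inputs. The NTK features are
\begin{equation}\label{eq:Phi}
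\Phi^{(L)}(x)=\norm{x}\,Z(x/\norm{x}),\qquad\Phi^{(L)}(0)=0,
\end{equation}
where $Z$ is the output of the algorithm for the kernel of Lemma~\ref{lem:trig}.

\begin{algorithm}[t]
\caption{Random Features for a Trigonometric Kernel via Sums of Frequencies}\label{alg:features}
\begin{algorithmic}[1]
\STATE {\bf Input}: $x\in\R^d$, a kernel \eqref{eq:trig}, parameters $(r,s,\eps')$, a power of two $D\ge p$
\FOR{$c=1$ to $J$}
  \STATE $y_c\leftarrow e_1\in\R^D$
  \FOR{$l=1$ to $J$}
    \STATE Take a new frequency system $W_1,\dots,W_q$ with parameters $(r,s,\eps')$
    \FOR{$j=1$ to $q$}
      \STATE $f\leftarrow(p-1)^{-1/2}\exp(\ii\alpha_{cl}W_jx)$, padded with zeros to length $D$
      \STATE Take a new {\sc TensorSRHT} $S$ and set $y_c\leftarrow S(y_c\otimes f)$
    \ENDFOR
    \STATE $y_c\leftarrow\re y_c$ if $\phi_{cl}=\cos$, and $y_c\leftarrow\im y_c$ if $\phi_{cl}=\sin$
  \ENDFOR
\ENDFOR
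\STATE {\bf return} $Z(x)=(\sqrt{w_1}\,y_1,\dots,\sqrt{w_J}\,y_J)\in\R^{JD}$
\end{algorithmic}
\end{algorithm}

For a single pair of inputs, the guarantee reads as follows.

\begin{theorem}\label{thm:entry}
For every $L\ge1$, the parameters can be chosen so that $\Phi^{(L)}$ has dimension $\tilo(\eps^{-2})$, is computed at a unit vector $x$ in time $\tilo(\eps^{-2}\nnz(x))$, and satisfies
\[
\Pr\Big(\big|\inner{\Phi^{(L)}(x),\Phi^{(L)}(y)}-K^{(L)}_{\NTK}(x,y)\big|\le\eps L\Big)\ge1-\delta
\]
for all unit vectors $x,y\in\R^d$. Here $\tilo$ hides a fixed power of $\log(dL/(\eps\delta))$.
\end{theorem}

This is the two-point case of Theorem~\ref{thm:main}; see Appendix~\ref{app:main}. For an error of the same order, Theorem~1 of \citet{han2021} assumes $\eps<1/L$ and uses $\bigo\big(L^6\eps^{-4}\log(L/\delta)+L^3\eps^{-2}\delta^{-1}\big)$ features. Up to logarithmic factors, Theorem~\ref{thm:entry} also removes the term $L^{11}\eps^{-6.7}$ and the factor $L^3$ from the running time of {\sc NTKSketch}.

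\section{Spectral Approximation at Every Depth}\label{sec:spectral}

We treat trigonometric kernels first and then pass to the NTK.

\subsection{Spectral Approximation for Trigonometric Kernels}

Consider averaging a PSD matrix function $A(\xi)$ over Gaussian $\xi$. With independent samples, the number needed is governed in general by the \emph{maximum} of $\tr A(\xi)$. For Fourier features this trace is the ridge leverage of $\xi$, which can be of order $n/\lambda$ \citep{avron2017}. For a frequency system, the size $qp$ is governed by the \emph{mean} of the trace, and the maximum enters only through its logarithm.

\begin{theorem}\label{thm:cubature}
There is an absolute constant $C_0$ with the following property. Let $A$ map $\R^d$ to PSD $n\times n$ matrices, and suppose that for all $\xi,\xi'$,
\[
\tr A(\xi)\le N,\qquad\norm{A(\xi)-A(\xi')}\le N\norm{\xi-\xi'},\qquad\snorm{\E A(g)}\le1 .
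\]
If $1/\eps$ is an integer and $r\ge C_0\log(ndsN/(\eps\delta))$, then with probability at least $1-\delta$, a frequency system with parameters $(r,s,\eps)$ satisfies
\[
\Big\|\avg_{\mathbf k}A(\xi_{\mathbf k})-\E A(g)\Big\|_{(s)}\le\eps .
\]
\end{theorem}

The proof, in Appendix~\ref{app:cubature}, replaces the Gaussian by the variables $U_{\tau a}$ one at a time. A nonnegative function that is bounded by $N$ and has mean at least $1$ has total correlation with independent coordinates at most $\mathrm{polylog}(N)$ times its mean. This keeps every step small. It also keeps the conditional mean of $\tr A$, given one row of one $W_j$, at $\bigo(s)$.

Theorem~\ref{thm:cubature} assumes no algebraic structure of $A$, so it can be applied to one factor of a product kernel while the others are held fixed. Together with Lemma~\ref{lem:srht}, this gives the next result, proved in Appendix~\ref{app:trigspec}.

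\begin{theorem}\label{thm:trig}
Fix a trigonometric kernel of order $J$ and numbers $n,d,s,N,\eps,\delta$. For some $P=\big(J+\log(ndsN/(\eps\delta))\big)^{\bigo(1)}$, the parameters of Algorithm~\ref{alg:features} can be chosen so that it has output dimension at most $Ps/\eps^2$, runs in time $P(\nnz(x)+s)/\eps^2$, and has the following property. Let $x_1,\dots,x_n\in\R^d$ have norm at most $N$, kernel matrix $K$ and feature matrix $Z$. Let $M\in\R^{n\times n}$ satisfy $\norm M\le N$ and $\snorm{MKM^\top}\le2$. Then with probability at least $1-\delta$,
\[
\snorm{M(ZZ^\top-K)M^\top}\le\eps .
\]
\end{theorem}

The Gaussian kernel is trigonometric of order $2$, because
\[
e^{-\norm{x-y}^2/2}=\E[\cos\inner{g,x}\cos\inner{g,y}]+\E[\sin\inner{g,x}\sin\inner{g,y}].
\]
Taking $M=(K+\lambda I)^{-1/2}$ therefore gives the following.

\begin{corollary}\label{cor:gauss}
The Gaussian kernel on $\R^d$ has an oblivious feature map of dimension $\tilo(s/\eps^2)$, computable in time $\tilo((\nnz(x)+s)/\eps^2)$, with the following property. For any $n$ points of norm at most $N$ and any $\lambda\ge1/N$ with $s_\lambda(K)\le s$, \eqref{eq:spectral} holds with probability at least $1-\delta$.
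\end{corollary}

The radius $N$ enters only through logarithms, whereas the bounds of \citet{ahle} are polynomial in it.

\subsection{Spectral Approximation for the NTK of Deep ReLU Networks}

Lemma~\ref{lem:trig} costs only a polylogarithm of $1/\eta$. We can thus make the entrywise error small enough to be negligible in the spectral sense, which leads to our main result.

\begin{theorem}\label{thm:main}
Fix $n,d,L,s,N,\eps,\delta$. The parameters of the map $\Phi^{(L)}:\R^d\to\R^m$ in \eqref{eq:Phi} can be chosen, depending only on these numbers, so that the following hold.
\begin{enumerate}
\item The dimension is $m=\tilo(s/\eps^2)$, and $\Phi^{(L)}(x)$ is computed in time $\tilo((\nnz(x)+s)/\eps^2)$.
\item Let $x_1,\dots,x_n\in\R^d$ have depth-$L$ NTK matrix $K$ and feature matrix $\Phi$. Let $\lambda>0$ satisfy $s_\lambda(K)\le s$ and $\sum_i\norm{x_i}^2\le N\lambda$. Then with probability at least $1-\delta$,
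\[
(1-\eps)(K+\lambda I)\preceq\Phi\Phi^\top+\lambda I\preceq(1+\eps)(K+\lambda I).
\]
\end{enumerate}
Composing with a Gaussian matrix preserves the second property and reduces the dimension to $\bigo((s+\log(1/\delta))/\eps^2)$, at an additional cost of $\tilo(s^2/\eps^4)$ per point.
\end{theorem}

Appendix~\ref{app:main} contains the proof. For unit inputs one takes $N=\max\{1,n/\lambda\}$. By comparison, Theorem~4 of \citet{han2021} is restricted to $L=1$ and has dimension
\[
\tilo\left(\frac{d\norm{X}^2}{\lambda\eps^2}+\frac{n^2}{(1+\lambda)^2\eps^2\delta}\right),
\]
where $X$ is the data matrix.

The dependence on $s$ in Theorem~\ref{thm:main} is necessary. For $s$ orthonormal inputs we have $K\succeq I$, since $0\le\Theta_L(0)\le L$. With $\lambda=1/2$, the lower bound in \eqref{eq:spectral} then forces $\Phi$ to have rank $s$. Hence, for constant $\eps$, the running time is within logarithmic factors of the worst-case time needed to read the input and write the output.

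\section{Conclusion}

The ReLU NTK of any depth, and the Gaussian kernel of any bandwidth, admit oblivious spectral approximations in time nearly linear in the input sparsity plus the statistical dimension. Two questions remain. Can the factor $\eps^{-2}$ in front of $\nnz(x)$ be reduced? Can the logarithmic factors be brought down far enough for sums of frequencies to be useful in practice?

\begin{thebibliography}{99}\small
\bibitem[Ahle et~al.(2020)]{ahle} T.~Ahle, M.~Kapralov, J.~Knudsen, R.~Pagh, A.~Velingker, D.~Woodruff and A.~Zandieh. Oblivious sketching of high-degree polynomial kernels. \emph{SODA}, 2020.
\bibitem[Arora et~al.(2019)]{arora} S.~Arora, S.~Du, W.~Hu, Z.~Li, R.~Salakhutdinov and R.~Wang. On exact computation with an infinitely wide neural net. \emph{NeurIPS}, 2019.
\bibitem[Avron et~al.(2016)]{avron2016} H.~Avron, V.~Sindhwani, J.~Yang and M.~Mahoney. Quasi-Monte Carlo feature maps for shift-invariant kernels. \emph{JMLR} 17, 2016.
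\bibitem[Avron et~al.(2017)]{avron2017} H.~Avron, M.~Kapralov, C.~Musco, C.~Musco, A.~Velingker and A.~Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. \emph{ICML}, 2017.
\bibitem[Beylkin and Monz\'on(2010)]{beylkin} G.~Beylkin and L.~Monz\'on. Approximation by exponential sums revisited. \emph{Appl. Comput. Harmon. Anal.} 28, 2010.
\bibitem[Chen and Xu(2021)]{chenxu} L.~Chen and S.~Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. \emph{ICLR}, 2021.
\bibitem[Cho and Saul(2009)]{cho} Y.~Cho and L.~Saul. Kernel methods for deep learning. \emph{NeurIPS}, 2009.
\bibitem[Cohen et~al.(2016)]{cnw} M.~Cohen, J.~Nelson and D.~Woodruff. Optimal approximate matrix product in terms of stable rank. \emph{ICALP}, 2016.
\bibitem[Dick et~al.(2015)]{dick} J.~Dick, F.~Kuo, Q.~Le~Gia and C.~Schwab. Fast QMC matrix-vector multiplication. \emph{SIAM J. Sci. Comput.} 37, 2015.
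\bibitem[Erd\'elyi et~al.(2020)]{erdelyi} T.~Erd\'elyi, C.~Musco and C.~Musco. Fourier sparse leverage scores and approximate kernel learning. \emph{NeurIPS}, 2020.
\bibitem[Han et~al.(2021)]{han2021} I.~Han, H.~Avron, N.~Shoham, C.~Kim and J.~Shin. Random features for the neural tangent kernel. arXiv:2104.01351, 2021.
\bibitem[Han et~al.(2022)]{han2022} I.~Han, A.~Zandieh, J.~Lee, R.~Novak, L.~Xiao and A.~Karbasi. Fast neural kernel embeddings for general activations. \emph{NeurIPS}, 2022.
\bibitem[Jacot et~al.(2018)]{jacot} A.~Jacot, F.~Gabriel and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem[Kane(2014)]{kane} D.~Kane. A pseudorandom generator for polynomial threshold functions of Gaussian with subpolynomial seed length. \emph{CCC}, 2014.
\bibitem[Mahabadi et~al.(2026)]{mahabadi} S.~Mahabadi, S.~Silwal and T.~Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.
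\bibitem[Musco and Musco(2017)]{musco} C.~Musco and C.~Musco. Recursive sampling for the Nystr\"om method. \emph{NeurIPS}, 2017.
\bibitem[O'Donnell(2014)]{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Rahimi and Recht(2007)]{rahimi} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.
\bibitem[Rio(2009)]{rio} E.~Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.} 22, 2009.
\bibitem[Tropp(2011)]{tropp} J.~Tropp. Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.} 16, 2011.
\bibitem[Woodruff and Zandieh(2022)]{wz} D.~Woodruff and A.~Zandieh. Leverage score sampling for tensor product matrices in input sparsity time. \emph{ICML}, 2022.
\bibitem[Zandieh et~al.(2021)]{zandieh} A.~Zandieh, I.~Han, H.~Avron, N.~Shoham, C.~Kim and J.~Shin. Scaling neural tangent kernels via sketching and random features. \emph{NeurIPS}, 2021.
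\end{thebibliography}

\appendix

\section{Proof of Theorems}

We use four published inequalities.
\begin{description}
\item[(F1)] \citep{tropp} Let $X_t$ be symmetric $n\times n$ martingale differences such that, almost surely, $\norm{X_t}\le R$ and $\norm{\sum_t\E[X_t^2\mid\mathcal F_{t-1}]}\le\sigma^2$. Then
\[
\Pr\Big(\max_T\Big\|\sum_{t\le T}X_t\Big\|\ge x\Big)\le2n\exp\Big(-\frac{x^2}{2\sigma^2+2Rx/3}\Big).
\]
\item[(F2)] \citep[Chapters 9 and 11]{odonnell} A polynomial $f$ of degree $j$ in independent uniform signs, or in standard Gaussians, satisfies $\norm f_{L^r}\le(r-1)^{j/2}\norm f_{L^2}$ for $r\ge2$.
\item[(F3)] \citep{rio} Independent centered real random variables satisfy $\norm{\sum_aX_a}_{L^r}^2\le(r-1)\sum_a\norm{X_a}_{L^r}^2$ for $r\ge2$.
\item[(F4)] \citep{cnw} Let $G$ have $m\ge C(s+\log(1/\delta))/\eps^2$ rows and independent $\mathcal N(0,1/m)$ entries. For any fixed $V$, with probability at least $1-\delta$, $\norm{VG^\top GV^\top-VV^\top}\le\eps(\norm V^2+\norm V_F^2/s)$.
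\end{description}

\subsection{Proof of Theorem~\ref{thm:cubature}}\label{app:cubature}

Replace $A$ by $A^+$, so that it suffices to bound the operator norm. Now $A$ has size $n+1$, it is $nN$-Lipschitz, $\tr A\le2N$, and $\norm{\E A(g)}\le1$. Every average $G$ of values of $A$ satisfies
\begin{equation}\label{eq:cone}
\tr G=(s+1)[G]_{n+1,n+1}\le2s\norm G .
\end{equation}
If $C_0$ is large enough, then $r$ exceeds any given absolute constant, and
\begin{equation}\label{eq:rlarge}
2N\le2^r,\qquad 1+\log d\le r,\qquad\log p\le r,\qquad
(2Nqbd+nN\sqrt d)\,e^{-r}\le\frac\eps4,\qquad 2(n+1+qp)\,e^{-r}\le\delta .
\end{equation}

Let $1+\psi_i$ be the density of $\mathcal N(\rho v_i,1-\rho^2)$ with respect to $\mathcal N(0,1)$, and put $\gamma=20\eps r^{-3/2}$. We need three claims, which are proved after the main argument.

\begin{claim}\label{cl:density}
Under $\mathcal N(0,1)$, we have $\E\psi_i=0$, $\ \norm{\psi_i}_{L^r}\le10\rho r$, and $\norm{\sum_i\omega_i\psi_i}_{L^1}\le e^{-r}$.
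\end{claim}

\begin{claim}\label{cl:level}
Let $f$ be a random vector, defined on the same probability space as $g$, with $\norm f\le2^r$. For every $i\in[r]$,
\[
\sum_{a=1}^d\big\|\E[f\,\psi_i(g_a)]\big\|^2\le\gamma^2\,(1+\E\norm f)^2 .
\]
\end{claim}

\begin{claim}\label{cl:lattice}
For each $k\in[p-1]$ and $i\in[r]$, $\Pr(U_{\tau a}(k)=v_i)=\omega_i$. For fixed vectors $y_1,\dots,y_{p-1}$,
\[
\E\Big\|\avg_k\big(\one[U_{\tau a}(k)=v_i]-\omega_i\big)y_k\Big\|^2\le\frac{C\log^2p}{p}\,\avg_k\norm{y_k}^2 .
\]
\end{claim}

\paragraph{The interpolation.}
Reveal the pairs $(z_{\tau a},u_{\tau a})$ one at a time, in rounds $\tau=1,\dots,qb$. Within a round, the next coordinate $a$ is chosen uniformly among those not yet revealed in that round. This random order is used only in the analysis. Round $\tau$ belongs to \emph{level} $j(\tau)=\lceil\tau/b\rceil$. Let $\mathcal F_t$ be the information available after $t$ steps, and let $T=qbd$ be the number of steps.

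Take an auxiliary uniform $\mathbf k\in[p-1]^q$ and an auxiliary Gaussian $g$, independent of each other and of everything else. Write $\E'$ for the expectation over these two alone. If coordinate $a$ has been revealed $\tau_a$ times after $t$ steps, set
\[
\xi^{(t)}_a=\sum_{\tau\le\tau_a}\rho(1-\rho^2)^{(\tau-1)/2}\,U_{\tau a}(k_{j(\tau)})+(1-\rho^2)^{\tau_a/2}g_a,
\qquad Y_t=\E'A(\xi^{(t)}).
\]
Then $Y_0=\E A(g)$. Since $qb\rho^2=2r$, the Lipschitz bound gives
\begin{equation}\label{eq:end}
\Big\|Y_T-\avg_{\mathbf k}A(\xi_{\mathbf k})\Big\|\le nN\sqrt d\,e^{-r}\le\eps/4 .
\end{equation}

\paragraph{One step.}
Suppose that step $t+1$ lies in round $\tau$ and level $j$, and that $d_t$ coordinates of this round are still unrevealed. For all times $t'$ from the start to the end of level $j$, define
\[
G_{t',k}=\E'[A(\xi^{(t')})\mid k_j=k],\qquad k\in[p-1].
\]
Thus $Y_{t'}=\avg_kG_{t',k}$. At the start of the level, $\xi^{(t')}$ does not involve $k_j$, so $G_{t',k}=Y_{t'}$ for all $k$. For each unrevealed coordinate $a$, define the $\mathcal F_t$-measurable matrices
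\[
B_{k,a,i}=\E'[A(\xi^{(t)})\,\psi_i(g_a)\mid k_j=k].
\]
Revealing coordinate $a$ replaces $g_a$ by $\rho U_{\tau a}(k_j)+\sqrt{1-\rho^2}\,g_a$. By the definition of $\psi_i$, it adds $B_{k,a,i}$ to $G_{t,k}$, where $i$ is the index with $U_{\tau a}(k)=v_i$. Hence
\begin{equation}\label{eq:step}
G_{t+1,k}-G_{t,k}=X_{t+1,k}+\sum_i\omega_iB_{k,a,i},\qquad
X_{t+1,k}:=\sum_i\big(\one[U_{\tau a}(k)=v_i]-\omega_i\big)B_{k,a,i}.
\end{equation}
By Claim~\ref{cl:density}, the drift $\sum_i\omega_iB_{k,a,i}$ has norm and absolute trace at most $2Ne^{-r}$. By \eqref{eq:rlarge}, its total contribution over all steps is at most $\eps/4$. By Claim~\ref{cl:lattice}, $\E[X_{t+1,k}\mid\mathcal F_t]=0$. Put $X_{t+1}=\avg_kX_{t+1,k}$.

Call a time $t<T$ \emph{good} if $\norm{Y_t}\le2$ and $\tr G_{t,k}\le6s$ for all $k$, where $G_{t,k}$ refers to the level of step $t+1$. At a good time we apply Claim~\ref{cl:level} three times, under $\E'[\,\cdot\mid k_j=k]$. Let $y$ be any unit vector.

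First take $f=\tr A(\xi^{(t)})$. Then $\sum_a(\tr B_{k,a,i})^2\le49\gamma^2s^2$ for each $i$. Since the next coordinate is uniform among $d_t$ choices,
\begin{equation}\label{eq:trace}
|\tr X_{t+1,k}|\le14\gamma s,\qquad
\E[(\tr X_{t+1,k})^2\mid\mathcal F_t]\le\frac1{d_t}\sum_a\sum_i\omega_i(\tr B_{k,a,i})^2\le\frac{49\gamma^2s^2}{d_t}.
\end{equation}

Next take $f=y^\top A(\xi^{(t)})y$. Then $|y^\top B_{k,a,i}y|\le\gamma(1+y^\top G_{t,k}y)$, and $|y^\top X_{t+1,k}y|$ is at most twice this bound. Averaging over $k$ gives
\begin{equation}\label{eq:jump}
\norm{X_{t+1}}\le2\gamma(1+\norm{Y_t})\le6\gamma .
\end{equation}

Finally take $f=A(\xi^{(t)})y$. A PSD matrix satisfies $\norm{Ay}^2\le\tr A\cdot y^\top Ay$. By the Cauchy--Schwarz inequality, the square of the conditional mean of $\norm f$ is at most $\tr G_{t,k}\cdot y^\top G_{t,k}y$. Therefore
\[
\avg_k\sum_a\norm{B_{k,a,i}y}^2\le2\gamma^2\avg_k\big(1+6s\,y^\top G_{t,k}y\big)\le26\gamma^2s .
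\]
Apply the Cauchy--Schwarz inequality to the $r$ values of $i$ in \eqref{eq:step}, and then Claim~\ref{cl:lattice}. This yields
\begin{equation}\label{eq:var}
y^\top\E[X_{t+1}^2\mid\mathcal F_t]\,y\le\frac r{d_t}\sum_i\frac{Cr^2}p\avg_k\sum_a\norm{B_{k,a,i}y}^2\le\frac{Cr^4\gamma^2s}{p\,d_t}.
\end{equation}

\paragraph{Summing the steps.}
Let $t^*$ be the first time that is not good, or $T$ if there is none. Stop all the martingales at $t^*$. In each round, $\sum_t1/d_t\le1+\log d\le r$.

By \eqref{eq:jump}, \eqref{eq:var} and \eqref{eq:params}, the martingale $\sum X_t$ has increments at most $120\eps r^{-3/2}$ and total conditional variance at most
\[
qb\cdot r\cdot Cr^4\gamma^2s/p\le C\eps^2r^{-2}.
\]
By (F1), its norm reaches $\eps/2$ with probability at most $2(n+1)\exp(-r^{3/2}/C)\le2(n+1)e^{-r}$.

Now fix a level and an index $k$. By \eqref{eq:trace}, the martingale $\sum\tr X_{t,k}$ over the steps of that level has increments at most $Csr^{-3/2}$ and total conditional variance at most $49br\gamma^2s^2\le Cs^2r^{-2}$. By (F1), it reaches $s$ with probability at most $2e^{-r}$.

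By \eqref{eq:rlarge}, with probability at least $1-\delta$ none of these events occurs. In that case $\norm{Y_t-Y_0}\le3\eps/4$, and so $\norm{Y_t}\le2$, for all $t\le t^*$. Suppose that $t^*<T$, and let $t_0\le t^*$ be the start of the level of step $t^*+1$. By \eqref{eq:cone},
\[
\tr G_{t^*,k}\le\tr Y_{t_0}+s+\eps/4\le6s\qquad\text{for all }k .
\]
So $t^*$ is good, a contradiction. Hence $t^*=T$ and $\norm{Y_T-Y_0}\le3\eps/4$. Together with \eqref{eq:end}, this proves the theorem. \qed

\subsubsection{Proof of Claim~\ref{cl:density}}

Let $h_j$ be the orthonormal Hermite polynomials. Mehler's formula states that $\psi_i=\sum_{j\ge1}\rho^jh_j(v_i)h_j$, which has mean zero. From $\sqrt{j!}\,h_j(v)=\E(v+\ii g_1)^j$, $\ \norm{g_1}_{L^j}\le\sqrt j$ and $j!\ge(j/e)^j$, we get
\[
|h_j(v_i)|\le\big(\sqrt e\,(1+|v_i|)\big)^j\le(5\sqrt r)^j .
\]
By (F2), the $j$-th term of $\psi_i$ has $L^r$ norm at most $(5\rho r)^j$. As $5\rho r\le1/2$, these norms sum to at most $10\rho r$. In $\sum_i\omega_i\psi_i$, the terms with $j<2r$ vanish because the quadrature rule is exact. The remaining terms have total norm at most $2\cdot4^{-r}\le e^{-r}$. \qed

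\subsubsection{Proof of Claim~\ref{cl:level}}

The argument is the usual one for level-one inequalities \citep{odonnell}. Let $r'=r/(r-1)$. For a unit vector $c\in\R^d$, (F3) and Claim~\ref{cl:density} give $\norm{\sum_ac_a\psi_i(g_a)}_{L^r}\le10\rho r^{3/2}=\gamma/2$. Apply H\"older's inequality and maximize over $c$. Each coordinate $f_l$ of $f$ then satisfies
\[
\sum_a\big(\E[f_l\psi_i(g_a)]\big)^2\le\frac{\gamma^2}4\norm{f_l}_{L^{r'}}^2 .
\]
Since $r'\le2$, Minkowski's inequality gives $\sum_l\norm{f_l}_{L^{r'}}^2\le(\E\norm f^{r'})^{2/r'}$. Finally, $\norm f\le2^r$ implies
\[
(\E\norm f^{r'})^{1/r'}\le2(\E\norm f)^{1/r'}\le2(1+\E\norm f).
\]
Combining the three bounds proves the claim. \qed

\subsubsection{Proof of Claim~\ref{cl:lattice}}

Drop the subscripts $\tau,a$. For $k\ne0$, the residue $kz$ is uniform in $\Z_p$, so the argument of $\Psi$ in \eqref{eq:W} is uniform in $[0,1)$. This proves the first assertion.

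For the second, fix $u$ and let $F(c)=\one[\Psi((c+u)/p)=v_i]-\omega_i$ for $c\in\{0,\dots,p-1\}$. The indicator is that of an interval of integers whose size is within $1$ of $p\omega_i$. Write $F(c)=\sum_{h\in\Z_p}\widehat F(h)e^{2\pi\ii hc/p}$. Then $|\widehat F(0)|\le1/p$. For $h\ne0$, summing a geometric series gives $|\widehat F(h)|\le1/(2\min\{h,p-h\})$, so $\sum_{h\ne0}|\widehat F(h)|\le1+\log p$.

For $h\neq0$, the functions $z\mapsto e^{2\pi\ii hkz/p}$ with $k\in[p-1]$ are orthonormal. Thus
\[
\E_z\Big\|\avg_ke^{2\pi\ii hkz/p}y_k\Big\|^2=\frac1{p-1}\avg_k\norm{y_k}^2 .
\]
The triangle inequality in $L^2$ now gives
\[
\Big(\E_z\big\|\avg_kF(kz)y_k\big\|^2\Big)^{1/2}\le\Big(\frac1p+\frac{1+\log p}{\sqrt{p-1}}\Big)\Big(\avg_k\norm{y_k}^2\Big)^{1/2}.
\]
Square this and average over $u$. \qed

\subsection{Proof of Theorem~\ref{thm:trig}}\label{app:trigspec}

Put $\eps'=1/\lceil8J^2/\eps\rceil$ and $r=\lceil C(J+\log(ndsN/(\eps\delta)))\rceil$, with $C$ large. Let $D$ be the least power of two above $r^{18}s/\eps'^2$, so that $D\ge p$. The output has dimension $JD$, and the innermost loop runs $J^2q$ times. The bounds on dimension and time follow from Lemma~\ref{lem:fast}.

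Fix a term $c$ of \eqref{eq:trig} and put $M_c=\sqrt{w_c}\,M/2$. Let $K_l(\xi)$ be the PSD matrix with entries $\phi_{cl}(\alpha_{cl}\inner{\xi,x_i})\,\phi_{cl}(\alpha_{cl}\inner{\xi,x_{i'}})$. Let $\overline K_l=\E K_l(g)$, and let $\widehat K_l=\avg_{\mathbf k}K_l(\xi_{\mathbf k})$, using the frequency system of factor $l$. All terms of \eqref{eq:trig} are PSD, so
\[
\snorm{M_c(\overline K_1\odot\dots\odot\overline K_J)M_c^\top}\le\tfrac14\snorm{MKM^\top}\le\tfrac12 .
\]
We modify this matrix in $J+Jq$ steps, conditioning each time on the earlier random choices and on their success. The errors will total at most $2J\eps'\le\eps/(4J)$, so every intermediate matrix has $\snorm\cdot$ at most $1$.

\paragraph{Replacing the expectations.}
For $l=1,\dots,J$, consider
\[
A(\xi)=M_c\big(\widehat K_1\odot\dots\odot\widehat K_{l-1}\odot K_l(\xi)\odot\overline K_{l+1}\odot\dots\odot\overline K_J\big)M_c^\top .
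\]
It is PSD by the Schur product theorem. The entries of the middle matrix are bounded by $1$ and are $2e^JN$-Lipschitz. So both $\tr A$ and the Lipschitz constant of $A$ are at most $ne^{2J}N^3$. By Theorem~\ref{thm:cubature}, replacing $\overline K_l$ by $\widehat K_l$ causes an error of at most $\eps'$, except with probability $\delta/(2J^2)$.

\paragraph{Sketching.}
Let $t_l(x)\in(\R^D)^{\otimes q}$ have entries $(p-1)^{-q/2}\phi_{cl}(\alpha_{cl}\inner{\xi_{\mathbf k},x})$, padded with zeros. The Gram matrix of the tensors $e_1\otimes t_1(x_i)\otimes\dots\otimes t_J(x_i)$ is $\widehat K_1\odot\dots\odot\widehat K_J$. Apply the $Jq$ sketches of term $c$ to these tensors in order, each acting as $S\otimes I$ on the first two remaining factors.

By \eqref{eq:tensor}, $t_l(x)$ is the real or imaginary part of the tensor product of the $q$ vectors $f$ used for factor $l$. The sketches are real linear maps, and $y_c$ is real when the loop over $j$ begins. Hence the final vector is exactly the $y_c$ of Algorithm~\ref{alg:features}.

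For each sketch, use Lemma~\ref{lem:srht} with $V$ equal to $M_c$ times the matrix whose rows are the current tensors. Take accuracy $\eps'/q$ and failure probability $\delta/(2J^2q)$. The lemma requires at most $D\ge Cr^{17}s/\eps'^2$, which holds.

By a union bound, all steps for all terms succeed with probability at least $1-\delta$. Each term then contributes at most $4\cdot\eps/(4J)$ to $\snorm{M(ZZ^\top-K)M^\top}$, and there are $J$ terms. \qed

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:entry}}\label{app:main}

Apply Lemma~\ref{lem:trig} with $\eta=\eps/(4nN)$. The order of the resulting kernel is $J=\bigo(\log^2(nLN/\eps))$. Run Algorithm~\ref{alg:features} with the parameters that Theorem~\ref{thm:trig} provides for accuracy $\eps/4$ and failure probability $\delta/2$. This gives the first property in Theorem~\ref{thm:main}.

Write $x_i=\norm{x_i}\hat x_i$ with unit vectors $\hat x_i$. Let $K_0$ and $\widetilde K$ be the matrices of the NTK and of the trigonometric kernel on the $\hat x_i$, and let $Z$ be their feature matrix. Put
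\[
M=(K+\lambda I)^{-1/2}\diag(\norm{x_1},\dots,\norm{x_n}).
\]
Then $\norm M_F^2\le N$. Also $MK_0M^\top=K(K+\lambda I)^{-1}$, so $\snorm{MK_0M^\top}\le1$. Since $\|\widetilde K-K_0\|\le n\eta$,
\[
\big\|M(\widetilde K-K_0)M^\top\big\|_{(s)}\le n\eta\norm M_F^2\le\eps/4 .
\]
Thus Theorem~\ref{thm:trig} applies to $\widetilde K$ and $M$. Let $V=MZ=(K+\lambda I)^{-1/2}\Phi$. With probability at least $1-\delta/2$,
\[
\snorm{VV^\top-K(K+\lambda I)^{-1}}\le\eps/2,
\]
which implies the second property. On this event $\norm V^2+\norm V_F^2/s\le4$. So (F4), with accuracy $\eps/8$ and failure probability $\delta/2$, proves the statement about the Gaussian matrix. This last compression step is the one used by \citet{erdelyi}.

For Theorem~\ref{thm:entry}, apply Theorem~\ref{thm:main} to the two points $x,y$, with $n=s=N=2$, $\lambda=1$ and accuracy $\eps/5$. Since $\norm{K+I}\le2L+3\le5L$, we obtain $\norm{\Phi\Phi^\top-K}\le\eps L$. \qed

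\section{Proof of Lemmas}

\subsection{Proof of Lemma~\ref{lem:srht}}\label{app:srht}

Split $V$ into column blocks $V_{aa'}$ with $a,a'\in[D]$, and let $V^{(ij)}=\sum_{a,a'}[H_i]_a[H_j]_{a'}\sigma_a\sigma'_{a'}V_{aa'}$. Then $V(S^\top S\otimes I)V^\top$ is the average of $V^{(ij)}V^{(ij)\top}$ over the $D$ sampled pairs. For any fixed signs, the average over all pairs is $VV^\top$.

Let $\nu=\log(2D^2/\delta)$. Each entry of $V^{(ij)}$ is a polynomial of degree two in the signs, and $\E\|V^{(ij)}\|_F^2=\norm V_F^2\le s$. By (F2) and the triangle inequality in $L^{\nu/2}$, the $L^\nu$ norm of $\|V^{(ij)}\|_F$ is at most $\nu\sqrt s$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ all pairs satisfy $\|V^{(ij)}\|_F^2\le\beta:=e^2\nu^2s$.

Fix such signs. The sampled matrices $(V^{(ij)}V^{(ij)\top})^+$ are independent and PSD, have norm at most $\beta$, and have a mean of norm at most $1$. Apply (F1) to their centered average with $R=\sigma^2=\beta/D$. The error exceeds $\eps$ with probability at most $2(n+1)\exp(-\eps^2D/(3\beta))\le\delta/2$. \qed

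\subsection{Proof of Lemma~\ref{lem:trig}}\label{app:trig}

Write $\Theta_L(t)=\sum_kc_kt^k$. The coefficients are nonnegative and sum to $L+1$. We use the following representation, proved in Appendix~\ref{app:rep}.

\begin{lemma}\label{lem:rep}
There are absolute constants $R\in(1,2)$ and $C$ such that, for every $L\ge1$, there are continuous real functions $\mu_+,\mu_-$ on $[1,R]$ with $|\mu_-(x)|\le\mu_+(x)\le CL^2\sqrt{x-1}$ and
\[
\Big|c_k-\int_1^R\big(\mu_+(x)+(-1)^k\mu_-(x)\big)x^{-k-1}\,dx\Big|\le CLR^{-k}\qquad\text{for all }k\ge0 .
\]
\end{lemma}

It suffices to achieve error $\bigo(\eta)$ for all sufficiently small $\eta$. Put $\Lambda=\log(L/\eta)$ and $\eta_0=\eta^2/L^4$. Choose an even $k_0=\bigo(\Lambda)$ with $LR^{-k_0}\le\eta$. Summing geometric series gives, uniformly for $t\in[-1,1]$,
\begin{equation}\label{eq:stieltjes}
\Theta_L(t)=\sum_{k<k_0}c_kt^k+t^{k_0}\int_{1+\eta_0}^Rx^{-k_0}\Big(\frac{\mu_+(x)}{x-t}+\frac{\mu_-(x)}{x+t}\Big)dx+\bigo(\eta).
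\end{equation}
Here the omitted range $1\le x\le1+\eta_0$ contributes $\bigo(L^2\sqrt{\eta_0})=\bigo(\eta)$.

Next we approximate $1/z$ by a sum of exponentials, as in \citet{beylkin}. Let $0<h\le1$ and $u_j=e^{jh}$. For $z>0$, Poisson summation gives
\[
h\sum_{j\in\Z}u_je^{-u_jz}=\frac1z\sum_{k\in\Z}\Gamma\Big(1+\frac{2\pi\ii k}h\Big)z^{-2\pi\ii k/h}=\frac{1+\bigo(e^{-1/h})}z,
\]
because $|\Gamma(1+\ii y)|^2=\pi y/\sinh(\pi y)$. Also $u_je^{-u_jz}\le\min\{u_j,\ 2/(z^2u_j)\}$. Take $h=1/(C\Lambda)$ and keep only the $\bigo(\Lambda^2)$ terms with $|jh|\le C\Lambda$. For $C$ large, they approximate $1/z$ on $[\eta_0,3]$ to within $\eta/L^2$.

Define $k^+_u(t)=e^{-u}\cosh(ut)$ and $k^-_u(t)=e^{-u}\sinh(ut)$. Substituting the exponential sum into \eqref{eq:stieltjes} yields
\begin{equation}\label{eq:mixture}
\Theta_L(t)=\sum_{k<k_0}c_kt^k+t^{k_0}\sum_j\big(a_j^+k^+_{u_j}(t)+a_j^-k^-_{u_j}(t)\big)+\bigo(\eta),
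\end{equation}
where
\[
a_j^\pm=hu_j\int_{1+\eta_0}^Rx^{-k_0}e^{-u_j(x-1)}\big(\mu_+(x)\pm\mu_-(x)\big)\,dx\ \ge\ 0 .
\]

It remains to remove the powers of $t$. Let $u=\eta/(k_0L)$ and $\tilde t=k^-_u(t)/u$. The ratio $\tilde t/t$ lies in $[e^{-u},1]$, so $|\tilde t^k-t^k|\le ku$. Moreover $|k^\pm_{u_j}(t)|\le k_{u_j}^\pm(1)$, and at $t=1$ the nonnegative terms of \eqref{eq:mixture} sum to $\bigo(L)$. Replacing every power $t^k$ in \eqref{eq:mixture} by $\tilde t^k$ therefore adds an error $\bigo(k_0uL)=\bigo(\eta)$.

We now have a nonnegative combination of $\bigo(\Lambda^2)$ products, each of at most $k_0+1$ functions $k^\pm$. All weights and parameters are at most $e^{\bigo(\Lambda^2)}$. For unit vectors $x,y$,
\[
\E[\cos(\alpha\inner{g,x})\cos(\alpha\inner{g,y})]=k^+_{\alpha^2}(\inner{x,y}),\qquad
\E[\sin(\alpha\inner{g,x})\sin(\alpha\inner{g,y})]=k^-_{\alpha^2}(\inner{x,y}).
\]
So on the sphere this combination is a trigonometric kernel of order $\bigo(\Lambda^2)$. \qed

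\subsection{Proof of Lemma~\ref{lem:fast}}\label{app:fast}

The function $\Psi$ has $r-1$ jumps. The table $F_u(c)=\Psi((c+u)/p)$, for $c\in\{0,\dots,p-1\}$, changes only when $u$ crosses the fractional part of $p$ times a jump point. So there are at most $r$ distinct tables. When the system is drawn, we record which table each pair $(\tau,a)$ uses.

For a table $F$ and $z\in\Z_p$, let $y_F(z)$ be the sum of $\rho(1-\rho^2)^{(\tau-1)/2}x_a$ over the pairs $(\tau,a)$ of $W_j$ that use $F$ and have $z_{\tau a}=z$. All these sums take time $\bigo(b\nnz(x)+rp)$, and
\[
[W_jx]_k=\sum_F\Big(F(0)\,y_F(0)+\sum_{z\ne0}F(kz\bmod p)\,y_F(z)\Big).
\]
As in \citet{dick}, write $k$ and $z$ as powers of a primitive root modulo $p$. The inner sum becomes a cyclic correlation of length $p-1$, which the FFT computes for all $k$ in time $\bigo(p\log p)$. \qed

\subsection{Proof of Lemma~\ref{lem:rep}}\label{app:rep}

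We continue $\Theta_L$ to a disc of radius $R>1$, slit along the real axis outside $(-1,1)$, and apply Cauchy's formula. All implied constants are absolute. In particular, they do not depend on $L$.

\paragraph{Step 1: continuation near $t=1$.}
For small $\theta>0$,
\[
1-\kappa_1(\cos\theta)=1-\cos\theta-\frac{\sin\theta-\theta\cos\theta}\pi=\frac{\theta^2}2-\frac{\theta^3}{3\pi}+\bigo(\theta^4).
\]
The middle expression is entire. Hence $\kappa_1(\cos\theta)=\cos\varphi(\theta)$, where $\varphi(\theta)=\theta-\theta^2/(3\pi)+\bigo(\theta^3)$ is analytic near $0$ and has real coefficients. We pass to the coordinate $\zeta=3\pi/\theta$, as is standard at a parabolic fixed point. There $\varphi$ becomes
\begin{equation}\label{eq:zeta}
\zeta\mapsto\zeta+1+\chi(1/\zeta),
\end{equation}
where $\chi$ is analytic near $0$, has real coefficients, and vanishes at $0$.

Fix a large absolute constant $Y_0$. Suppose that $\re\zeta_0\ge0$ and $Y:=|\zeta_0|\ge Y_0$. Let $\zeta_\ell$ be the orbit of $\zeta_0$ under \eqref{eq:zeta}, and let $\theta_\ell=3\pi/\zeta_\ell$. Since $|\zeta_0+\ell|\ge(Y+\ell)/\sqrt2$, induction on $\ell$ gives
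\begin{equation}\label{eq:orbit}
\zeta_\ell=\zeta_0+\ell+\bigo(\ell/Y),\qquad\re\zeta_\ell\ge0,\qquad|\zeta_\ell|\ge\frac{Y+\ell}2,\qquad\text{and so}\qquad\sum_\ell|\zeta_\ell|^{-2}=\bigo(1/Y).
\end{equation}
For real $\zeta_0$, \eqref{eq:rec} reads
\begin{equation}\label{eq:near1}
\Theta_L(\cos\theta_0)=\sum_{\ell=0}^L\cos\theta_\ell\prod_{j=\ell}^{L-1}\Big(1-\frac3{\zeta_j}\Big).
\end{equation}
The right side is analytic in $\theta_0$, and the principal value of $\arccos t$ has nonnegative real part. So \eqref{eq:near1} continues $\Theta_L$ to a slit disc $\{|t-1|<2c\}\setminus[1,\infty)$, with $c>0$ absolute. The continuation is continuous up to each side of the slit.

Since $\re\zeta_j\ge0$, we have $|1-3/\zeta_j|^2\le1+9|\zeta_j|^{-2}$. Hence every product of consecutive factors in \eqref{eq:near1} has modulus at most $2$. By telescoping, each such product is $1+\bigo(L/Y)$. Therefore
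\begin{equation}\label{eq:upper}
\Theta_L(\cos\theta_0)=\bigo(L),\qquad\Theta_L(\cos\theta_0)=L+1+\bigo(L^2/Y).
\end{equation}

\paragraph{Step 2: continuation elsewhere.}
Separating the term $\ell=0$ in \eqref{eq:rec} gives
\begin{equation}\label{eq:away}
\Theta_L(t)=t\,\kappa_0(t)\,\Pi_L(\kappa_1(t))+\Theta_{L-1}(\kappa_1(t)),\qquad\Pi_L(z)=\prod_{j=0}^{L-2}\kappa_0(\Sigma_j(z)).
\end{equation}
In the open unit disc, $\Pi_L$ and $\Theta_{L-1}$ are analytic and are bounded by $1$ and $L$. The first two Taylor coefficients of $\kappa_1$ are positive, so $|\kappa_1|<1$ on the closed unit disc except at $t=1$. By compactness, there is an absolute $R_0\in(1,1+c)$ such that $|\kappa_1(t)|<1$ whenever $|t|\le R_0$ and $|t-1|\ge c$, including on both sides of the left slit. Thus \eqref{eq:away} continues $\Theta_L$ to that region.

The overlap $\{|t|<R_0,\ c<|t-1|<2c\}$ is connected and meets the unit disc, so the two continuations agree. Hence $\Theta_L$ is analytic and $\bigo(L)$ on the slit disc of radius $R_0$, and is continuous up to each side of both slits. For $1\le x<R_0$, define
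\[
\mu_+(x)=\frac1\pi\im\Theta_L(x+\ii0),\qquad\mu_-(x)=\frac1\pi\im\Theta_L(-x-\ii0).
\]
For any $R\in(1,R_0)$, Cauchy's formula on the slit disc of radius $R$ gives
\[
c_k=\int_1^R\big(\mu_+(x)+(-1)^k\mu_-(x)\big)x^{-k-1}dx+\frac1{2\pi\ii}\oint_{|t|=R}\Theta_L(t)\,t^{-k-1}dt .
\]
The last term is $\bigo(LR^{-k})$.

Write $x=\cosh y$ with $y>0$. The point $x+\ii0$ corresponds to $\theta_0=-\ii y$, that is, to $\zeta_0=\ii Y$ with $Y=3\pi/y$. Since $y\le\sqrt{2(x-1)}$, \eqref{eq:upper} gives $\mu_+(x)\le CL^2\sqrt{x-1}$. It remains to prove that $|\mu_-|\le\mu_+$ whenever $Y$ exceeds an absolute constant. That constant then determines $R$.

\paragraph{Step 3: a formula uniform in the depth.}
For every orbit as in Step 1, we show that
\begin{equation}\label{eq:asym}
\Theta_L(\cos\theta_0)=Q_L+\bigo(1),\qquad\text{where }\ Q_\ell=\frac14\Big(\zeta_\ell-\frac{\zeta_0^4}{\zeta_\ell^3}\Big).
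\end{equation}
By \eqref{eq:zeta},
\[
\zeta_{\ell+1}-\Big(1-\frac3{\zeta_\ell}\Big)\zeta_\ell=4+\bigo(|\zeta_\ell|^{-1}),\qquad
\zeta_{\ell+1}^{-3}-\Big(1-\frac3{\zeta_\ell}\Big)\zeta_\ell^{-3}=\bigo(|\zeta_\ell|^{-5}).
\]
As $|\zeta_0|\le2|\zeta_\ell|$, it follows that $Q_{\ell+1}=(1-3/\zeta_\ell)Q_\ell+1+\bigo(|\zeta_\ell|^{-1})$. By \eqref{eq:near1}, the numbers $\Theta_\ell(\cos\theta_0)$ obey a recurrence of the same form. Put $E_\ell=\zeta_\ell^3\,(\Theta_\ell(\cos\theta_0)-Q_\ell)$. Then
\[
E_{\ell+1}=\big(1+\bigo(|\zeta_\ell|^{-2})\big)E_\ell+\bigo(|\zeta_\ell|^2),\qquad E_0=\bigo(Y^3).
\]
By \eqref{eq:orbit}, $E_L=\bigo((Y+L)^3)=\bigo(|\zeta_L|^3)$, which proves \eqref{eq:asym}.

We record one consequence. Take the real orbit with $\zeta_0=Y_0$, and put $t_0=\cos\theta_0$ and $t_1=\cos\theta_1$, so that $1/2<t_0<t_1<1$. The orbit of $\zeta_1$ is the same orbit shifted by one step. Hence \eqref{eq:asym} gives
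\[
\Theta_L(t_1)-\Theta_L(t_0)=\tfrac14(\zeta_{L+1}-\zeta_L)+\bigo(Y_0)=\bigo(1).
\]
The function $\Theta_L$ is convex on $[0,1]$, and $t_0,t_1$ are absolute constants. So $\Theta_L'(1/2)=\bigo(1)$. Since the Taylor coefficients are nonnegative,
\begin{equation}\label{eq:lip}
|\Theta_L(z)-\Theta_L(0)|=\bigo(|z|)\qquad\text{for all }|z|\le1/2\text{ and all }L .
\end{equation}

\paragraph{Step 4: the right slit.}
Let $\zeta_0=\ii Y$. We show that $\pi\mu_+(x)\ge2/Y$ when $Y$ is large. Since $\chi$ has real coefficients, $|\im\chi(1/\zeta)|=\bigo(|\im\zeta|/|\zeta|^2)$. Thus $\im\zeta_{\ell+1}=(1+\bigo(|\zeta_\ell|^{-2}))\im\zeta_\ell$, and \eqref{eq:orbit} gives
\[
\im\zeta_\ell=Y+\bigo(1),\qquad\re\zeta_\ell=\ell\,(1+\bigo(1/Y)).
\]

Suppose first that $L\le Y/10$. Each factor $1-3/\zeta_j$ has argument in $[0,4/Y]$. Since $\re\theta_\ell\ge0$ and $\im\theta_\ell<0$, each $\cos\theta_\ell$ has argument in $[0,\bigo(Y^{-2})]$. So every term of \eqref{eq:near1} has argument in $[0,1/2]$ and nonnegative imaginary part. Keeping only the term $\ell=L-1$, we get
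\[
\pi\mu_+(x)\ge\re(\cos\theta_{L-1})\cdot\frac{3\im\zeta_{L-1}}{|\zeta_{L-1}|^2}\ge\frac{3-\bigo(1/Y)}{1.01\,Y}\ge\frac2Y .
\]

Suppose next that $L>Y/10$. Then $\vartheta=\arg\zeta_L$ lies in $(0,\arctan11]$, and $|\zeta_L|=(Y+\bigo(1))/\sin\vartheta$. Since $\zeta_0^4=Y^4$, \eqref{eq:asym} gives
\[
\pi\mu_+(x)=\frac Y4\big(1+\sin^3\vartheta\,\sin3\vartheta\big)+\bigo(1)\ge\frac Y4\big(1-\sin^3(\arctan11)\big)-\bigo(1)\ge\frac2Y .
\]

\paragraph{Step 5: the left slit.}
For $L=1$, the function $\Theta_1(t)-t=(\sqrt{1-t^2}+2t\arcsin t)/\pi$ is even. So $\mu_-=\mu_+$, which is nonnegative by Step 4.

Let $L\ge2$, and consider $t=-x-\ii0=-\cos\theta_0$ with $\theta_0=-\ii y$. At this point $\kappa_0(t)=\theta_0/\pi$ has modulus $3/Y$, and
\[
z:=\kappa_1(t)=(\sin\theta_0-\theta_0\cos\theta_0)/\pi=\bigo(Y^{-3}).
\]
Since $L\ge2$, we have $|\Pi_L(z)|\le|\kappa_0(z)|=1/2+\bigo(Y^{-3})$. The number $\Theta_{L-1}(0)$ is real, so \eqref{eq:away} and \eqref{eq:lip} give
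\[
\pi|\mu_-(x)|\le\frac3{2Y}+\bigo(Y^{-3})\le\frac2Y\le\pi\mu_+(x)
\]
for all $Y$ above an absolute constant. Taking $R$ close enough to $1$ finishes the proof. \qed

\end{document}
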